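# Necessary and Sufficient Conditions for Formation of Hierarchies by Self-interested Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many organizations consist of a head, a layer of managers, and small teams. We ask when identical self-interested agents build such a network in the recursive model of Dhamal and Narahari. Their conditions for sparse topologies (star, 2-star, $k$-star) all require a normalized entry fee $r<1$. We show that the range $r>1$ contains a continuum of further topologies: two-level trees with asymptotically $r$ workers per manager. We give necessary and sufficient conditions for each of them to be formed exactly from a single node. For geometric benefits with sufficiently slow decay and no rents, every irrational $r>1$ is realized from a single node, up to a bounded number of links. We also prove a converse, for benefits that vanish with distance, link costs below the direct benefit, and all but countably many fees. If a network grows forever with only finitely many link changes other than entries, then it stays within a bounded number of links of a star, a $k$-star, or one of these hierarchies. Finally, we bound the welfare of the hierarchies.

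**Keywords:** Network Formation, Pairwise Stability, Network Topology, Hierarchies.

## 1 Introduction

People join networks for the contacts they provide, and they economize on the links they must maintain. The owner of a network can rarely dictate these links, but may be able to set the cost of a link and the price of admission. It is therefore useful to know which topologies these instruments can produce.

We use two standard notions [7]. Let $u_x(g)$ be the utility of node $x$ in network $g$.

**Definition 1.** A network is *pairwise stable* if no node gains strictly by deleting one of its links, and no missing link would benefit one endpoint strictly and the other weakly.

**Definition 2.** A network is *efficient* if no network on the same nodes has a larger sum of utilities.

### 1.1 Motivation

In a star, everyone reports to one node. In a $k$-star, $k$ mutually adjacent centers share the remaining nodes as evenly as possible. Neither topology has a middle layer. An organization usually wants teams of bounded size, with new managers appointed as it grows. We ask whether a fixed entry fee can produce this pattern, whether the fee can select the team size, and whether other trees are possible.

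### 1.2 Relevant Work

The model and the inverse problem are due to Dhamal and Narahari [3]. Their utility combines the connections model of Jackson and Wolinsky [7] with the essential nodes of Goyal and Vega-Redondo [6]. Their dynamics are myopic, as in Watts [8]. In the notation of Section 2, their sufficient conditions for sparse topologies are:

- a star, if $r<0$ and $0<\beta\le(1-\gamma)b_2$;
- a 2-star, if $0<r<1$, $\gamma=0$ and $0<\beta\le b_3$ (small $\gamma$ is allowed when the population is bounded);
- a $k$-star from a prescribed base graph, if $0<r<1$, $\gamma=0$ and $\beta=b_3$.

They also treat complete and bipartite Turán graphs. The journal version [4] adds a study of deviations from these conditions, measured by graph edit distance. We borrow their inductive method for proving sufficiency, and their use of edit distance.

Trees grown by trading centrality against a connection cost were studied by Fabrikant, Koutsoupias and Papadimitriou [5] and by Berger et al. [1]. In those models the costs come from random positions, and existing nodes make no decisions. Cisneros-Velarde and Bullo [2] obtain directed hierarchies in a fixed population whose utility explicitly rewards rank. The utility used here has no such term.

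### 1.3 Contributions of the Paper

We extend the star and 2-star theorems of [3] to the range $r>1$, without changing the model.

- For each real $s>1$ we define the $s$-hierarchy, and give necessary and sufficient conditions for its formation from a single node (Theorem 1). For irrational $s$, the network is unique at every size.
- For benefits $b_i=\delta^i$, no rents, any link cost in $(0,1)$ and any irrational $r>1$, a single node grows into the $r$-hierarchy up to boundedly many links, provided $\delta$ is close enough to 1 (Theorem 2).
- We classify unbounded growth from any base graph, up to boundedly many links, when only finitely many adjustments occur (Theorem 3). This assumes that $c<b_1-b_q$ for some $q$, and excludes countably many fees. In particular, when $\gamma=0$, a tree is close to the star for $r<0$, to the 2-star for $0<r<1$, and to the $r$-hierarchy for $r>1$.
- The hierarchies of Theorem 1 asymptotically attain more than $5/9$ of the optimal welfare (Theorem 4).

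## 2 The Recursive Model of Network Formation

We recall the model of [3]. The process starts from a connected *base graph*, which is a single node unless stated otherwise.

Whenever the network is pairwise stable, a new node may propose one link. A target accepts if its utility does not fall. The entrant chooses a best accepting target, and enters if its own utility is then positive.

Nodes then play myopic best responses until the network is stable again. A move deletes one link, or adds one link that the other endpoint accepts, and it must strictly benefit the mover. We call these moves *adjustments*. A *run* is a history of the process, with any order of moves and any resolution of ties.

### 2.1 Utility Model

Let $d_x$ denote degree and $l(x,w)$ distance. Let $E(y,z)$ be the set of *essential* nodes for $y$ and $z$, that is, the other nodes lying on every path between them. The parameters are the benefits $b_1>b_2>\dots>0$, the link cost $c$, the rent fraction $\gamma\in[0,1)$, and the entry factor $c_0$. The utility is

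$$
u_x=d_x(b_1-c)+\sum_{w:\,l(x,w)>1}\bigl(1-\gamma\mathbf 1_{E(x,w)\ne\emptyset}\bigr)b_{l(x,w)}+\sum_{\{y,z\}:\,x\in E(y,z)}\frac{2\gamma\, b_{l(y,z)}}{|E(y,z)|}. \tag{1}
$$

Disconnected pairs contribute nothing. An entrant with target $t$ also pays $c_0d_t$ once, where $d_t$ is the degree before entry. Throughout, $n$ is the current number of nodes, and

$$
\beta=b_1-c,\qquad \varepsilon_i=b_i-b_{i+1},\qquad \theta=\frac{\varepsilon_4}{\varepsilon_3},\qquad r=\frac{c_0/(1-\gamma)-\varepsilon_2}{\varepsilon_3}.
$$

We call $r$ the *normalized entry fee*.

### 2.2 Dynamics of Network Formation

**Lemma 1.** *Let $\beta>0$, and let $x,y$ be nonadjacent.*

*(a) If they lie in different components, the link $xy$ gives each of them at least $\beta$. Hence every target accepts, no bridge is deleted, and stable networks are connected.*

*(b) In a connected network, with $l'$ denoting distance after adding $xy$, node $x$ gains at least*
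$$\beta-b_{l(x,y)}+(1-\gamma)\sum_{w\ne x,y}\bigl(b_{l'(x,w)}-b_{l(x,w)}\bigr).$$

*(c) If, moreover, $x$ separates $p$ of its neighbors from $y$, then both $x$ and $y$ gain at least $\beta-b_2+p\min(2\gamma,1-\gamma)\varepsilon_2$.*

*Proof.* The new link does not change the graph obtained by removing $x$. So $x$ stays essential wherever it was essential. No distance increases, and no connected pair acquires a new essential node. Thus, apart from the term for $w=y$, no term in the two sums of (1) decreases. This gives (a) and (b).

In (c), each of the $p$ neighbors moves from distance at least 3 to distance 2 from $y$. For each of them, $y$ gains at least $(1-\gamma)\varepsilon_2$, and the rent collected by $x$ rises from at most $2\gamma b_3$ to $2\gamma b_2$. ∎

Define the *score* of an existing node $t$ by

$$
V(t)=\sum_w b_{l(t,w)+1}-(\varepsilon_2+r\varepsilon_3)\,d_t, \tag{2}
$$

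where the sum includes $w=t$. Entering through $t$ yields utility $\beta+(1-\gamma)(V(t)-b_1)$. So, when $\beta>0$, an entrant picks a node of maximum score.

## 3 Conditions for Formation of Hierarchies

The *two-level tree* $T(a_1,\dots,a_D)$ has a root adjacent to $D$ *managers*. Manager $i$ has $a_i\ge0$ leaves of its own, called *workers*, and $a_i$ is its *load*. Let $M=\sum a_i$ and $\mu=\min a_i$. For $s>1$, put

$$
Q_s=M-s(D-1)+(s-1)\mu={\sum}'(a_i-s)+s\mu,
$$

where $\sum'$ omits one least loaded manager.

**Definition 3.** The *$s$-hierarchies* with at most five nodes are the paths, the last being $T(1,1)$. Larger ones are generated by the following rule: add a manager if $Q_s>0$, give a worker to a least loaded manager if $Q_s<0$, and do either if $Q_s=0$.

We have $Q_s=(M-\mu)-s(D-1-\mu)$ and $M-\mu\ge1$. So for irrational $s$ there are no ties, and there is exactly one $s$-hierarchy of each size, up to isomorphism. From now on, let

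$$
K=\lceil s\rceil,\qquad \beta_K=b_2-\max\{K\varepsilon_2,\;2\varepsilon_2+K\varepsilon_3\}.
$$

**Lemma 2.** *An $s$-hierarchy with $n\ge5$ nodes has the following properties.*

*(a) $\mu\le K-1$, and every load is at most $\min(K,D-1)$.*

*(b) $0<D-\frac{n-1}{s+1}<s$.*

*(c) The loads of all managers except the newest differ by at most one. For large $n$ they equal $K-1$ or $K$, and the number equal to $K$ tends to infinity.*

*Proof.* (a) The claims hold for $T(1,1)$. The least load could reach $K$ only from a tree with $\mu=K-1$ and all other loads at least $K$. Such a tree has $Q_s>0$, so no worker is added to it. Hence $\mu\le K-1$, and no load exceeds $K$. Also, $Q_s\le0$ gives $s(D-1-\mu)\ge M-\mu>0$, so a newly raised load is at most $D-1$.

For (b) and (c), call a tree *settled* if its loads differ by at most one, $\mu\ge1$, and $Q_s\le s$. The tree $T(1,1)$ is settled. A worker is added only when $Q_s\le 0$, and it raises $Q_s$ by $1$ or by $s$. So adding a worker keeps a tree settled.

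Suppose a manager is added to a settled tree with values $Q_s$ and $\mu$. Note that $\mu<s$ by (a). When the new manager has load $a\le\mu$, the new value is

$$Q_s-s+a-(s-1)(\mu-a).$$

For $a<\mu$ this is at most $Q_s-2s+\mu<0$. So the new manager receives workers until $a=\mu$. The value is then $Q_s-s+\mu<s$, and the tree is settled again. This proves the first part of (c).

It also shows that $M-s(D-1)=Q_s-(s-1)\mu\le1$ at all times, so $sD-M>0$. The quantity $sD-M$ starts at $2s-2$ and increases only when a manager is added. Just before such a step, $M-s(D-1)\ge-(s-1)\mu>-(s-1)s$. So just after it, $sD-M<s^2+s$. Since $n-1=D+M$, (b) follows.

Finally, $M/D\to s>K-1$, which gives the rest of (c). ∎

We say that the $s$-hierarchy *is formed* if every run reaches a stable network of every size, and all these networks are $s$-hierarchies.

**Theorem 1.** *Let $s>1$. Starting from a single node, the $s$-hierarchy is formed if and only if*

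1. *$\gamma=0$;*
2. *$c_0=(b_2-b_3)+s(b_3-b_4)$, that is, $r=s$;*
3. *$b_1-\beta_K\le c<b_1$;*
4. *$c_0<b_2+b_3-b_4-b_5$, that is, $r<2+\theta$.*

*Under these conditions no adjustment ever occurs.*

Every $s>1$ is feasible for some benefits: take $\varepsilon_4>(s-2)\varepsilon_3$ and $b_2$ large. As an example, let $b_i=0.9^i$, $\gamma=0$ and $0.4707\le c<0.9$. The star and 2-star theorems of [3] stop at $c_0=0.1539$, while every $c_0\in(0.1539,\,0.29241)$ forms a hierarchy.

The proof uses one lemma on the entrant's choice and one on stability.

**Lemma 3.** *Let $r>1$, and consider a two-level tree with at least two positive loads. Suppose that either*

*(i) $r<2+\theta$ and all loads are at most $D-1$, or*

*(ii) all loads are at most $(D-1)/r$.*

*Then the nodes of maximum score are those prescribed by the rule of Definition 3 with $s=r$.*

*Proof.* Let $h$ be the root, $m_a$ a manager of load $a$, and $w_a$ one of its workers. In any two-level tree, counting nodes by distance in (2) gives

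$$
\begin{aligned}
(V(h)-V(m_a))/\varepsilon_3&=(M-a)-r(D-1-a),\\
(V(m_a)-V(m_{a'}))/\varepsilon_3&=(r-1)(a'-a),\\
(V(m_a)-V(w_a))/\varepsilon_3&=(D-1)-ra+\theta(M-a).
\end{aligned} \tag{3}
$$

So the best managers are the least loaded ones, and the root's score exceeds theirs by $\varepsilon_3Q_r$. It remains to exclude the workers. Note that $M-a\ge1$.

Under (ii), the last line of (3) is positive. Under (i), suppose first that all other managers have positive load. Then $M-a\ge D-1$, and

$$(V(h)-V(w_a))/\varepsilon_3=(1+\theta)(M-a)-(r-1)(D-1)>0.$$

Otherwise some manager has load 0, and

$$(V(m_0)-V(w_a))/\varepsilon_3=(D-1-a)+\theta(M-a)>0.\qquad∎$$

**Lemma 4.** *Let $\gamma=0$ and $\beta>0$. If $\beta\le\beta_K$, every two-level tree with loads at most $K$ is pairwise stable. If $\beta>\beta_K$, no two-level tree with two loads equal to $K$ is pairwise stable.*

*Proof.* By Lemma 1(a), no link is deleted. The gains from the missing links are as follows, where $a$ is the load of the manager in the other endpoint's branch.

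| Missing link | Endpoint | Gain |
|---|---|---|
| root and worker | root | $\beta-b_2$ |
| workers of the same manager | either | $\beta-b_2$ |
| manager and another manager's worker | manager | $\beta-b_3$ |
| two managers | either | $\beta-b_2+a\varepsilon_2$ |
| workers of different managers | either | $\beta-b_2+2\varepsilon_2+a\varepsilon_3$ |

The last entry is the sum of $\beta-b_4$ from the new neighbor, $\varepsilon_2$ from its manager, and $(a-1)\varepsilon_3$ from its siblings.

If $\beta\le\beta_K$, the first three links are refused, and the last two benefit neither endpoint strictly. If $\beta>\beta_K$ and two loads equal $K$, one of the last two links benefits both endpoints strictly. ∎

*Proof of Theorem 1.* **Sufficiency.** Since $\beta_K>0$, we have $c_0\le\varepsilon_2+K\varepsilon_3<b_2$. Every target $t$ therefore gives the entrant at least $\beta+d_t(b_2-c_0)>0$, so entry never stops.

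By (3), an inner node's score minus an end's score is $-r\varepsilon_3$ on the three-node path and $(1-r)\varepsilon_3$ on the four-node path. Both are negative, so the first five networks are paths. From then on, Lemmas 2(a) and 3 show that entrants follow Definition 3. By Lemma 4, each network is stable as soon as it appears.

**Necessity of conditions 1 and 3.** The second node enters, so $\beta>0$. In a large hierarchy, the root separates $D-1$ managers from any given worker. If $\gamma>0$, Lemma 1(c) contradicts stability, so $\gamma=0$. Lemmas 2(c) and 4 now give $\beta\le\beta_K$. In particular, all two-level trees with loads at most $K$ are stable.

**Necessity of $r>1$.** If $r\le0$, some run produces $T(0,0,0)$. If $0<r\le1$, some run produces $T(1,0,0)$. Both are stable, and neither is a path.

**Necessity of condition 4.** Suppose $r\ge2+\theta$. By (3), the ends of $T(1,1)$ have maximum score, so some run produces the path $v_1\cdots v_6$.

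Up to symmetry, the missing links other than $v_1v_6$ are $v_1v_3$, $v_2v_4$, $v_1v_4$, $v_1v_5$ and $v_2v_5$. The second endpoint gains $\beta-b_2$ from the first link, $\beta-b_3$ from each of the next two, and $\beta-b_4+\varepsilon_2$ from each of the last two. All these gains are negative, because $\beta\le\beta_K\le b_4-\varepsilon_2-\varepsilon_3$.

So either the path is stable, or both ends gain strictly from $v_1v_6$ and the 6-cycle forms. In the latter case the cycle is stable: a deletion reverses that gain, and every chord yields $\beta-b_3<0$. Neither outcome is the six-node hierarchy $T(1,1,0)$.

**Necessity of condition 2.** We now know that $1<r<2+\theta$. By Lemmas 2(a) and 3, an entrant facing an $s$-hierarchy with $n\ge5$ follows the rule with parameter $r$. Since $\mu\le K-1$, the resulting tree has loads at most $K$. It is therefore stable, and by assumption it is an $s$-hierarchy.

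By induction, every network in the run is both an $r$-hierarchy and an $s$-hierarchy. In both descriptions the root is the center of the tree, so Lemma 2(b) gives $r=s$. ∎

As with the 2-star in [3], small rents are allowed when the population is bounded.

**Corollary 1.** *Suppose at most $\sigma$ nodes may enter, $1<r=s<2+\theta$, and $0<\beta<\beta_K-\gamma\sigma^2b_2$. Then every run consists of $s$-hierarchies and reaches size $\sigma$.*

*Proof.* Scores depend on $\gamma$ only through $r$, and entry remains profitable. The terms of (1) containing $\gamma$ range over an interval of length at most $\gamma\sigma^2b_2$. Each gain in the table is at most $\beta-\beta_K$, so it stays negative when rents are included. ∎

For geometric benefits, condition 4 forces $r<3$. Larger values can still be reached if we tolerate a bounded irregularity left by the early entrants. A sequence of networks is *near* a topology if there is a constant $C$ such that each large network in the sequence can be given that topology by altering at most $C$ links.

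**Theorem 2.** *Let $r>1$ be irrational and let $0<c<1$. There is $\delta_0<1$ with the following property. If $\delta_0<\delta<1$, $b_i=\delta^i$, $\gamma=0$ and $c_0=\varepsilon_2+r\varepsilon_3$, then every run from a single node is infinite, has no adjustments, and is near the $r$-hierarchy.*

The proof is in Appendix B.

### 3.1 Base Graph

A suitable base graph makes condition 4 unnecessary.

**Corollary 2.** *Under conditions 1–3 of Theorem 1, every run starting from an $s$-hierarchy with $D\ge sK+1$ is infinite and consists of $s$-hierarchies.*

*Proof.* Repeat the proof of sufficiency, using Lemma 3(ii). ∎

We now ask what else a base graph can achieve. Call a run *calm* if infinitely many nodes enter and only finitely many adjustments occur. The unbounded star, 2-star and $k$-star runs of [3] are calm. By Lemma 1(a), so is every infinite run with $\beta>0$ that never contains a cycle.

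Call $r$ *exceptional* if $\varepsilon_2+r\varepsilon_3$ is a finite rational linear combination of the $b_i$, or if

$$
\sum_{j=1}^{k-1}\frac{1+\theta a_j}{r-a_j}=1\quad\text{for some }k\ge2\text{ and integers }0\le a_j<r. \tag{4}
$$

The left side of (4) is strictly decreasing in $r$. So, for given benefits, only countably many values are exceptional. They include all rationals.

**Theorem 3.** *Suppose $c<b_1-b_q$ for some $q$, as holds whenever $c<b_1$ and $b_i\to0$. Consider a calm run from any base graph.*

*If $\gamma>0$, the run is near the star.*

*If $\gamma=0$ and $r$ is not exceptional, then one of the following holds:*

*(i) $r<0$, and the run is near the star;*

*(ii) $0<r<k-1$ for some $k\ge2$, and the run is near the $k$-star;*

*(iii) $r>1$, and the run is near the $r$-hierarchy.*

*If the networks are trees, then $k=2$ in (ii), so $r$ alone determines the outcome.*

An *attachment sequence* is an infinite sequence of connected graphs in which each step *picks* a node of maximum score and attaches a new child to it. A *hub* is a node picked infinitely often. The sequence is *tame* if its hubs form a finite nonempty clique, and deleting them from the limit graph leaves components of bounded size.

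**Lemma 5.** *Let $(b_i)$ be any strictly decreasing real sequence, and let $r$ be irrational. For a tame attachment sequence with $k$ hubs, one of the following holds:*

- *$k=1$, and (i) or (iii) holds;*
- *$k\ge2$, and (ii) holds with this $k$;*
- *$k\ge2$, and either $\varepsilon_2+r\varepsilon_3$ is a rational combination of the $b_i$, or (4) holds with this $k$.*

The proof is in Appendix A.

*Proof of Theorem 3.* We may take $q\ge2$. After the last adjustment, the run is an attachment sequence of stable networks. By Lemma 1(b), nodes at distance at least $q$ would link, so all diameters are below $q$.

Choose an integer $L$ with $(1-\gamma)L\min_{i<q}\varepsilon_i>b_2$. Lemma 1(b) also gives:

> $(*)$ No missing link brings $L$ other nodes closer to each of its two endpoints.

The limit graph is infinite and has bounded diameter, so it has a hub. Two nonadjacent hubs would eventually violate $(*)$ through their children. So the hubs form a clique. This clique is finite, because attachments create no cycles.

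Restart the sequence once all hubs are present. Every non-hub has finitely many descendants, since their degrees are finite and their depth is bounded. Now delete the hubs from the limit graph. The components meeting the initial graph are finite, and there are finitely many of them. Every other component is a tree hanging from a hub. By $(*)$, applied to their roots, at most one of these has more than $L$ nodes. So the sequence is tame.

If $\gamma>0$, Lemma 1(c) shows that a hub is adjacent to every other node. All later entrants therefore attach to it, and the run is near the star. If $\gamma=0$, apply Lemma 5. The last assertion holds because a tree has no clique of size three. ∎

All the listed outcomes occur. Outcome (i) is given by the star theorem of [3], and (iii) by Theorem 1.

For (ii), take $\gamma=0$ and $0<\beta\le b_3$, and start from a large $k$-star. Leaves gain at most $\beta-b_3$ by linking to each other, and centers refuse other centers' leaves. Cutting a link between centers causes a loss of order $n$. Entry is profitable, and by (5) below, the least loaded centers have the highest score when $0<r<k-1$.

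The hypothesis on $c$ cannot be dropped. Take $b_i=2+2^{-i}$, $c=2$, $c_0=1$ and $\gamma=0$. On a path, $V-2n-\frac12$ exceeds $-1$ at the ends and is below $-1$ elsewhere. Any new link yields less than $\frac12-2+1<0$. So the network grows as a path forever.

### 3.2 Intuition Behind the Results

Compared with a manager, the root offers an entrant about $\varepsilon_3$ more for each worker in the network. Its net surcharge is about $r\varepsilon_3$ for each manager. Entrants therefore keep $M$ close to $rD$.

Each additional worker changes a manager's score, relative to the other managers, by $(1-r)\varepsilon_3$. For $r<1$, a manager with a lead attracts further workers, and can become a second center. For $r>1$, workers spread out evenly.

Every worker in a large hierarchy would like a direct link to the root. Without rents the root refuses. With rents it eventually accepts, since bypassing the manager increases the rent it collects.

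### 3.3 Connection to Efficiency

As in [3], we leave the one-time entry fees out of welfare.

**Theorem 4.** *Under the conditions of Theorem 1, the ratio of the welfare of the $s$-hierarchy to that of an efficient network tends to*

$$
\frac{b_2+2sb_3+s^2b_4}{(1+s)^2b_2}>1-\frac{2K}{(K+1)^2}\ge\frac59 .
$$

*Proof.* Since $\beta<b_2$, no network has welfare above $n^2b_2$. The star attains this up to $O(n)$. The hierarchy has welfare $D^2b_2+2DMb_3+M^2b_4+O(n)$, so Lemma 2(b) gives the limit.

With $p=s/(s+1)$, one minus the limit equals $[2p(1-p)\varepsilon_2+p^2(\varepsilon_2+\varepsilon_3)]/b_2$. From $\beta_K>0$ we get $\varepsilon_2<b_2/K$ and

$$\varepsilon_2+\varepsilon_3=\frac{2\varepsilon_2+K\varepsilon_3}{K}+\frac{K-2}{K}\,\varepsilon_2<\frac{2K-2}{K^2}\,b_2 .$$

So the loss is below $2\frac pK(1-\frac pK)$. Since $\frac pK\le\frac1{K+1}$, this is at most $2K/(K+1)^2$. ∎

## 4 Discussion and Future Work

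Above the range that produces the 2-star, the entry fee can set the average team size of a two-level hierarchy. Under the hypotheses of Theorem 3, calm growth of a tree cannot place an unbounded number of nodes on a third level.

### 4.1 Future Work

Theorem 3 does not cover runs with infinitely many adjustments, and it is open whether continual rewiring can build deeper trees. The exceptional fees also remain to be classified. Finally, the threshold $\delta_0$ in Theorem 2 comes from a compactness argument, and an explicit bound would be useful.

## APPENDIX

### A. Proof of Lemma 5

Restart the sequence once the hubs $h_1,\dots,h_k$ are present, and delete them from the limit graph. Each component avoiding the initial graph is a tree whose root is a child of a hub.

Let $v$ be a non-root node of such a tree. All but boundedly many nodes are one step closer to its parent than to $v$. Distances and non-hub degrees are bounded, so the parent has the higher score once $n$ is large. Hence all but finitely many components consist of a root, which we call a manager, and its children, which we call workers.

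The hubs and the remaining components form a finite set. We consider only times so late that this set is complete, every hub has a manager, and every hub has larger degree than any manager will ever have. Only hubs and managers are then picked.

Let $h_i$ have $D_i$ managers, with $M_i$ workers in total. Put

$$W_i=D_i+\theta M_i,\qquad W=\sum_iW_i,\qquad X_i=W+M_i-rD_i .$$

Subtract $\sum_i(D_ib_4+M_ib_5)$ from every score, and divide by $\varepsilon_3$. Counting nodes by distance gives the values

$$
X_i+\alpha_i\ \text{ for }h_i,\qquad W_i-(r-1)a+\alpha_i'\ \text{ for a manager of }h_i\text{ with load }a, \tag{5}
$$

where $\alpha_i$ and $\alpha_i'$ do not change with time. Loads are bounded, so there is a constant $C$ such that

$$
\begin{aligned}
h_i\text{ is picked}&\ \Rightarrow\ X_i\ge\max_j\max(X_j,W_j)-C,\\
\text{a manager of }h_i\text{ is picked}&\ \Rightarrow\ W_i\ge\max_j\max(X_j,W_j)-C .
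\end{aligned} \tag{6}
$$

**Finitely many workers.** Eventually only hubs are picked. The scores of $h_i$ and $h_j$ then differ by $-r(D_i-D_j)$ plus a constant.

If $r<0$, a picked hub stays strictly ahead of the others forever. So $k=1$, and (i) holds.

If $r>0$, then $h_i$ is picked only when $D_i\le D_j+O(1)$ for all $j$. Hence $D_i=n/k+O(1)$, and $X_i-W_i=(k-1-r)n/k+O(1)$. By (6) and the irrationality of $r$, we get $r<k-1$. So (ii) holds.

From now on, assume there are infinitely many workers. If $r<1$, a picked manager has the largest load at its hub, by (5). Some load would then be unbounded. So $r>1$, and a picked manager has the least load at its hub.

**One hub.** Here $X_1-W_1=M-rD$. By (6), this quantity decreases only when it is at least $-C$, and increases only when it is at most $C$. So $M-rD=O(1)$.

Let $a\ge1$ be the largest load reached by infinitely many managers. Call a time *full* if all loads are at least $a-1$. The time just before a manager reaches load $a$ is full, so there are infinitely many full times. At those times $(a-1)D\le M\le aD+O(1)$, which gives $a=\lceil r\rceil$.

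Between consecutive full times, every worker except possibly the first goes to a newly created manager of load below $a-1$. Thus $\Delta M\le(a-1)\Delta D+1$ over such an interval. Since $\Delta M=r\Delta D+O(1)$ and $r>a-1$, we get $\Delta D=O(1)$.

So at all times, all but boundedly many loads equal $a-1$ or $a$. Together with $D=n/(r+1)+O(1)$, this determines the number of managers of each load up to $O(1)$. By Lemma 2, the $r$-hierarchy has the same numbers up to $O(1)$. So (iii) holds.

**Several hubs.** Let $k\ge2$, and assume that $\varepsilon_2+r\varepsilon_3$ is not a rational combination of the $b_i$. By (2), nodes of different degrees then never have equal scores. We derive (4) in four steps.

*Step 1: $r>k-1$.* When a manager of $h_i$ is picked, summing (6) over $j\ne i$ gives

$$(k-1)C\ge\sum_{j\ne i}(X_j-W_i)\ge(k-1-r)\sum_{j\ne i}D_j .$$

All $D_j$ tend to infinity and $r$ is irrational, so $r>k-1$.

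*Step 2: no hub obtains a large lead.* Let $C'=(k-1)(2C+r)/(r-k+1)$. We claim that there is no time and no $i$ with

$$X_j-W_i\le C\quad\text{and}\quad W_i-W_j>C+C'\qquad\text{for all }j\ne i. \tag{7}$$

Suppose (7) holds. Follow the sequence for as long as no manager of another hub is picked. Let $x_j$ count the picks of $h_j$ in this period, and let $x=\sum_{j\ne i}x_j$.

The difference $X_j-W_i$ does not involve $D_i$ or $M_i$, and it has changed by $x-rx_j$. Applying (6) to the latest pick of $h_j$ gives $rx_j\le x+2C+r$. This also holds if $x_j=0$. Summing over $j\ne i$ gives $x\le C'$.

Hence $W_i-W_j>C$ throughout, and by (6) the period never ends. The other hubs are then picked only finitely often, a contradiction.

*Step 3: $M_i=a_iD_i+O(1)$ for integers $a_i\ge0$.* Choose an integer $N$ with $N\min(1,\theta)>2C+C'$. Suppose a manager of $h_i$ with load $a$ is picked while $h_i$ has at least $N$ managers of that load. At this moment, the other hubs score strictly less than these managers, and their managers score no more.

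Picking $h_i$ or one of its managers raises $W_i$ by at least $\min(1,\theta)$. It leaves $W_j$ and $X_j-W_i$ unchanged for $j\neq i$. So the picks stay with $h_i$ and its managers while a manager of load $a$ remains, which lasts at least $N$ steps. Then (7) holds, contradicting Step 2.

Consequently, once $h_i$ has $N$ managers of load $a$, none of its managers of that load is ever picked again. Let $a_i$ be the largest load reached by infinitely many managers of $h_i$. Each load below $a_i$ is then always held by fewer than $N$ of them, and only finitely many ever exceed $a_i$. This proves the claim.

*Step 4: equation (4).* Put $\Lambda=\min_i\sum_{j\ne i}(1+\theta a_j)D_j$. This quantity is nondecreasing and tends to infinity. By Step 3,

$$X_j-\max_iW_i=\Lambda-(r-a_j)D_j+O(1).$$

By (6), $\Lambda-(r-a_j)D_j$ is bounded below just after each pick of $h_j$. It does not decrease until the next such pick, so it is always bounded below. By (6) again, it is bounded above whenever a manager is picked.

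Choose $i$ whose managers are picked infinitely often. At those times,

$$(r-a_j)D_j=\Lambda+O(1)\ \text{ for all }j,\qquad \Lambda=\sum_{j\ne i}(1+\theta a_j)D_j+O(1).$$

The first relation gives $a_j<r$. Substituting it into the second, dividing by $\Lambda$ and passing to the limit gives (4). ∎

### B. Proof of Theorem 2

We first study the limit $\delta\to1$, and then show that its conclusion persists for $\delta$ near 1. A *branch* at a node $h$ of a tree is a component left by deleting $h$.

**Lemma 6.** *Let $b_i=-i$, and let $r>1$ be irrational. Every attachment sequence from a single node has a node whose branches stay bounded in size.*

*Proof.* Put $\rho=r+1>2$ and $S(t)=\sum_wl(t,w)$. Maximizing the score means minimizing the *cost* $S(t)+\rho d_t$.

The *gap* $g(e)$ of an edge is the absolute difference between the sizes of its two sides. We use two classical facts about trees. Crossing $e$ into its smaller side raises $S$ by $g(e)$. Also, along a path leaving a *centroid* (a minimizer of $S$), each edge is crossed into a side of size at most $n/2$, and the gaps strictly increase.

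**An invariant.** We claim that the following holds at all times.

> (I) Both endpoints $v$ of every edge $e$ satisfy $\rho d_v\ge n-g(e)$, except that when $g(e)=0$, one endpoint may satisfy only $\rho d_v\ge n-1$.

Suppose (I) holds. Let the path from $v$ to $t$ cross $e_1,\dots,e_j$ into their smaller sides, with $g(e_j)>0$. Then

$$\operatorname{cost}(t)\ge S(v)+n+\sum_{i<j}g(e_i). \tag{8}$$

The quantity $n-g(e)$ is twice the size of the smaller side. So (I) holds for each newly created edge. Now let $t$ be picked, and let $e$ be an old edge.

- Suppose $g(e)>0$ and $t$ is on the larger side. The requirement does not change.
- Suppose $g(e)>0$ and $t$ is on the smaller side. Write $e=xy$, with $x$ on that side. The requirement rises to $n-g(e)+2$. If $t=x$, then $\rho d_x$ rises by more than 2, and $\operatorname{cost}(t)\le\operatorname{cost}(y)$ together with (8) gives $\rho d_y\ge n$. If $t\ne x$, the same comparison with $x$ and with $y$ gives $\rho d_x\ge n$ and $\rho d_y\ge n+g(e)$. In both cases one endpoint meets the new requirement, and the other has $\rho d\ge n$. This suffices if $g(e)\ge2$. If $g(e)=1$, the new gap is 0 and the exception applies.
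- Suppose $g(e)=0$. The requirement stays at $n$, but the exception is lost. If an endpoint $v$ has $\rho d_v<n$, its cost is below $S(v)+n$. By (I) and (8), every other node costs at least $S(v)+n$. So $t=v$, and $\rho d_v$ rises to at least $n-1+\rho$.

This proves (I).

**Which nodes are picked.** Let $z$ be a centroid. If $\rho d_z\le n$, then $z$ costs at most $S(z)+n$. Otherwise some branch at $z$ has fewer than $\rho$ nodes, and the neighbor of $z$ in it costs at most $S(z)+n+\rho^2$.

So if $t\ne z$ is picked, and $e_1,\dots,e_j$ is the path from $z$ to $t$, then

$$\sum_{i<j}g(e_i)+\psi(t)\le\rho^2,\qquad\text{where }\psi(t)=\rho d_t-2\,|\text{subtree of }t|\ge-1$$

by (I). Put $A=\rho^2+1$ and $P=1+A/(\rho-2)$. We draw two conclusions.

(α) Every edge of this path, except possibly the last, has gap at most $A$.

(β) While $t$ keeps the same parent and none of its proper descendants is picked, $t$ is picked at most $P$ times. Indeed, each pick raises $\psi(t)$ by $\rho-2$.

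**Case 1: at some time with $n>A+2P+2$, all gaps exceed $A+P$.** Let $z$ be the centroid at that time. As long as all edges at $z$ have gap above $A$, the node $z$ remains the centroid. By (α) and (β), only $z$ and its neighbors are then picked, each neighbor at most $P$ times.

So the gaps of the old edges at $z$ fall by at most $P$, and new edges at $z$ have gap at least $n-2(P+1)>A$. The situation therefore persists forever, and the branches at $z$ stay bounded.

**Case 2: at all large times, some gap is at most $A+P$.** Two edges with gaps at most $A+P+1$ have at most $A+P+1$ nodes between them. An endpoint lying between them would have bounded degree, which violates (I) for large $n$. So there is only one such edge. Since gaps change by one at each step, it is eventually always the same edge $h_1h_2$.

By (I), both $h_1$ and $h_2$ are hubs. Every centroid is one of them, because gaps increase away from a centroid. By (α) and (β), only these two nodes and their neighbors are picked, each other neighbor at most $P$ times. So the sequence is tame with $k=2$.

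By Lemma 5, either $r<1$, or $r+1$ is rational, or $r=2a_1+1$ for an integer $a_1$. All three are false, so Case 2 cannot occur. ∎

**Lemma 7.** *Fix $r>1$ and an integer $B\ge2$. There are numbers $B'$ and $N(B)\ge B$, independent of $\delta\in[\frac12,1)$, with the following property for $b_i=\delta^i$. If a tree in an attachment sequence has at least $N(B)$ nodes, and all its branches at a node $h$ have size at most $B$, then all later branches at $h$ have size at most $B'$.*

*Proof.* Root the tree at $h$. Call the children of $h$ managers, and let the load of a manager be its number of children. Put

$$J=r+B+\frac{2B}{r-1},\qquad B'=B+J+1,\qquad N(B)=B'+4^B(r+6)B'+1 .$$

We show by induction that only $h$ and managers of load at most $J$ are picked. While this holds, every branch has at most $B'$ nodes, depth at most $B$, and at most $B$ nodes of depth three or more.

Let $v$ have depth at least two, and let $p$ be its parent. Each node outside their branch adds at least $4^{-B}\varepsilon_3$ to $V(p)-V(v)$. Each node inside subtracts at most $\varepsilon_1\le4\varepsilon_3$. The fee subtracts at most $(r+2)B'\varepsilon_3$. By the choice of $N(B)$, we have $V(p)>V(v)$, so $v$ is not picked.

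Suppose a manager $m$ of load $a>J$ is picked. Nodes of depth three or more add at most $B\varepsilon_3$ to $V(m)-V(h)$, and at most $2B\varepsilon_3$ to $V(m)-V(m')$ for any other manager $m'$. The remaining contributions are given by (3). So every other load $a'$ satisfies $a'\ge a-2B/(r-1)>r$. But then, summing over the other managers,

$$\frac{V(h)-V(m)}{\varepsilon_3}\ge\sum(a'-r)+ra-B>0,$$

a contradiction. ∎

*Proof of Theorem 2.* Call a tree *locked* if it satisfies the hypothesis of Lemma 7 for some $B$ and $h$. By Lemma 6, every attachment sequence from a single node with $b_i=-i$ reaches a locked tree. Each step has finitely many choices. So, by König's lemma, there is $N_0$ such that every such sequence reaches a locked tree with at most $N_0$ nodes.

For $b_i=\delta^i$ and any fixed tree,

$$\frac{V(t)-n}{1-\delta}\longrightarrow-n-S(t)-\rho d_t\qquad(\delta\to1).$$

Hence, for $\delta$ near 1, on all trees with at most $N_0$ nodes, every node of maximum score has minimum cost. Every attachment sequence from a single node then reaches a locked tree with $B\le N_0$.

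By Lemma 7, the sequence is tame with one hub, so by Lemma 5 it is near the $r$-hierarchy. Moreover, there is an integer $B^*$, independent of $\delta$, such that each tree in the sequence has a root whose branches have size at most $B^*$.

It remains to show that runs are attachment sequences. For $\delta$ near 1 we have $\beta=\delta-c>0$ and $c_0<b_2$. So entry is always profitable, and no link of a tree is deleted.

Consider a missing link $xy$ in one of these trees, with $x$ no deeper than $y$. Only nodes in the branch of $y$ come closer to $x$. So $x$ gains at most

$$\delta-c-\delta^{2B^*}+B^*\bigl(1-\delta^{2B^*}\bigr).$$

This tends to $-c<0$ as $\delta\to1$. For $\delta$ close enough to 1, every tree in the sequence is therefore pairwise stable, and no adjustment occurs. ∎
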